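# SECOND-ORDER SUFFICIENT CONDITIONS BEYOND SEMIDEFINITE PROGRAMMING: A CHARACTERIZATION OF QUADRICS

Claude

*Autonomous unpublished manuscript*

□ *The cone of quadratic forms that are nonnegative on a compact connected smooth submanifold of a real projective space is considered. We ask when the second-order sufficient condition of semidefinite programming remains valid over this cone, for all twice differentiable problems whose objective has a nonzero derivative at the point tested. This happens if, and only if, the manifold is a subspace or a nonsingular quadric in a subspace. Among the cones of sums of squares of forms in two or more variables, only quadratic forms and binary quartics have this property.*

**Keywords** Cone programming; Nonnegative form; Parabolic regularity; Quadric; Second-order tangent set; Sum of squares.

**Mathematics Subject Classification** 90C22; 90C46; 49J53; 53A20.

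## 1. INTRODUCTION

Second-order necessary conditions in cone programming involve the support function of a second-order tangent set, known as the sigma term [6, 9]. For the cone $\mathcal S_+$ of positive semidefinite matrices, making the inequality strict gives a sufficient condition. Penot [12] derives this from the structure of $\mathcal S_+$ as a manifold with corners, and he asks whether the strict inequality suffices for other cones. He also points out that $\mathcal S_+$ is a section of the cone of nonnegative continuous functions on a sphere, whose second-order behavior is much worse [7]. These observations suggest keeping the quadratic forms and replacing the sphere with another manifold.

It has long been understood that some regularity of the cone is needed. Sufficiency is known under cone reducibility, second-order regularity [3, 4] or parabolic regularity [10, 14], and it can be restored by replacing the sigma term with a curvature functional [5]. To our knowledge, it has not been determined which cones of nonnegative forms have the required regularity.

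We settle this for the cone $\mathcal P(\Omega)$ of quadratic forms that are nonnegative on a compact connected $C^\infty$ submanifold $\Omega$ of a real projective space. There are three cases (Theorem 10 and Corollary 11).

- If $\Omega$ is a subspace, the condition is always sufficient. This is the only case in which $\mathcal P(\Omega)$ is a manifold with corners.
- If $\Omega$ is a nonsingular quadric in a subspace, the condition is sufficient when the derivative of the objective is nonzero, but not in general.
- For every other $\Omega$, it fails for some $C^2$ objective with a nonzero derivative, even when the constraint map is the identity.

For comparison, the equality of nonnegative quadratic forms and sums of squares characterizes the larger class of varieties of minimal degree [2].

Section 2 contains the tools and an example in which sufficiency fails although the second-order tangent sets in all critical directions are nonempty affine cones. Section 3 gives the positive results, which also cover almost every linear image of $\mathcal S_+$. The characterization of quadrics is proved in section 4, along with a characterization of the Lorentz cone. The counterexamples of that section use a $C^2$ objective and a critical direction whose second-order tangent set is empty. In section 5, for a large class of analytic manifolds and for sums of squares, we obtain counterexamples with a quadratic objective in which the inequality holds with a uniform margin.

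## 2. THE SECOND-ORDER CONDITION

All spaces are finite dimensional. Let $C$ be a closed convex cone in a Euclidean space $Z$, with tangent cone $T(C,p)$ and normal cone $N(C,p)$ at $p\in C$. The *second-order tangent set* $T^2(C,p,V)$ consists of those $W$ for which $p+t_nV+\frac12t_n^2W_n\in C$ for some $(t_n)\to0_+$ and $(W_n)\to W$. For $y\in N(C,p)$ we set
$$\sigma(p,y,V):=\sup\{\langle y,W\rangle: W\in T^2(C,p,V)\},$$
with $\sup\emptyset=-\infty$. This term is positively homogeneous of degree two in $V$, and it is nonpositive when $\langle y,V\rangle=0$.

Consider the problem
$$\text{(P)}\qquad\text{minimize } f(x)\quad\text{subject to } g(x)\in C,$$
where $f$ and $g$ are twice differentiable. At a feasible point $a$, the set of multipliers and the critical cone are
$$M(a):=\{y\in N(C,g(a)): f'(a)+y\circ g'(a)=0\},$$
$$C(a):=\{v: f'(a)v=0,\ g'(a)v\in T(C,g(a))\}.$$
We say that *condition (1) holds at $a$* if $M(a)$ is nonempty and
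$$\forall v\in C(a)\setminus\{0\}\quad\exists y\in M(a):\quad f''(a)vv+\langle y,g''(a)vv\rangle>\sigma(g(a),y,g'(a)v).\tag{1}$$
In all our counterexamples a single multiplier serves for every $v$.

**Definition 1.** The cone $C$ has *property* (S) if, for every problem (P), condition (1) at $a$ implies that $a$ is a local minimizer. It has *property* (S\*) if this implication holds whenever $f'(a)\neq0$.

The cone $C$ is *parabolically regular* at $p$ for $y\in N(C,p)$ if $\sigma(p,y,V)\ge\kappa$ whenever
$$(t_n)\to0_+,\quad (V_n)\to V,\quad p+t_nV_n\in C,\quad 2t_n^{-1}\langle y,V_n\rangle\to\kappa\in\mathbb R.\tag{2}$$
This is [14, Definition 13.65] for the indicator function of $C$. The property is unaffected by taking the inverse image of $C$ under a surjective linear map. The next lemma is standard (compare [10, 14]).

**Lemma 2.** *If $C$ is parabolically regular at each point for each normal (resp. each nonzero normal), then $C$ has property* (S) *(resp.* (S\*)*).*

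*Proof.* Suppose (1) holds and $a$ is not a local minimizer. There are feasible points $x_n=a+t_nv_n$ with $f(x_n)<f(a)$, $(t_n)\to0_+$, $(v_n)\to v$ and $\|v\|=1$. Then $V_n:=t_n^{-1}(g(x_n)-g(a))$ tends to $g'(a)v\in T(C,g(a))$, and $f'(a)v\le0$. Since $M(a)$ is nonempty, $v\in C(a)$.

Take $y$ as in (1) and let $\lambda$ be the left-hand side of (1). Note that $y\ne0$ if $f'(a)\neq0$. Taylor's formula gives
$$f(x_n)-f(a)+t_n\langle y,V_n\rangle=\tfrac12t_n^2(\lambda+o(1)),$$
so that $0\ge2t_n^{-1}\langle y,V_n\rangle\ge\lambda+o(1)$. A subsequence satisfies (2) with $\kappa\ge\lambda$. Parabolic regularity then contradicts (1). □

The following two lemmas produce counterexamples.

**Lemma 3.** *Let $y\in N(C,p)$ and let $V\in T(C\cap y^\perp,p)$ be such that $\sigma(p,y,V)<0$ and $\sigma(p,y,-V)<0$. Then there is a $C^2$ function $f$ on $Z$ with $f'(p)=-y$ such that, $g$ being the identity, (1) holds at $p$ and $p$ is not a local minimizer.*

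*Proof.* We have $V\neq0$, and we may assume $\|V\|=1$. There are points $p_n=p+t_nV+r_n$ in $C\cap y^\perp$ with $r_n\perp V$, $\|r_n\|=o(t_n)$ and $0<t_{n+1}<t_n/4$. Take a smooth function $\chi$ supported in $(1/2,2)$ with $\chi(1)=1$, and set
$$\theta(t):=\sum_{n\ge1}\big(\|r_n\|^2+t_n^2/n\big)\chi(t/t_n).$$
The terms have disjoint supports and their coefficients are $o(t_n^2)$. Thus $\theta$ is of class $C^2$ and $\theta(0)=\theta'(0)=\theta''(0)=0$. For $r\perp V$ put
$$f(p+tV+r):=-\langle y,tV+r\rangle+\|r\|^2-\theta(t).$$
Then $M(p)=\{y\}$ and $f(p_n)=-t_n^2/n<f(p)$.

For a nonzero critical direction $v=tV+r$ one has $f''(p)vv=2\|r\|^2$. If $r\ne0$, this is positive while $\sigma(p,y,v)\le0$. If $r=0$, then $\sigma(p,y,v)<0$. Hence (1) holds. □

**Lemma 4.** *Suppose each $q\in Z$ determines, linearly, a continuous function $s\mapsto q(s)$ on an interval around $0$, this function being nonnegative when $q\in C$. Let $p\in C$ and $V\in Z$ satisfy $p(s)=O(s^{2d})$ and $V(s)=cs^j+o(s^j)$, where $1\le j\le d$ and $cs^j$ takes negative values.*

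*(a) If $j<d$, then $T^2(C,p,V)$ is empty.*

*(b) If $j=d$ and $p(s)=s^{2d}+o(s^{2d})$, then $W(0)\ge c^2/2$ for all $W\in T^2(C,p,V)$.*

*Proof.* Let $p+t_nV+\frac12t_n^2W_n\in C$ with $(t_n)\to0_+$ and $(W_n)\to W$. Choose $s_n$ with $|s_n|^d=|c|t_n/2$ and $cs_n^j<0$. Then
$$0\le t_n^{-2}p(s_n)+t_n^{-1}V(s_n)+\tfrac12W_n(s_n).$$
The right-hand side tends to $-\infty$ in case (a) and to $-c^2/4+W(0)/2$ in case (b). □

The question in [12] follows a statement in which the second-order tangent set is an *affine cone*, that is, a translate of a cone. This assumption does not ensure sufficiency.

**Example.** Let $C$ be the cone of nonnegative polynomials in one variable of degree at most $12$, and let
$$f(\xi,\eta,\zeta):=\zeta+\eta^2-\xi^3,\qquad g(\xi,\eta,\zeta):=s^{10}+2\xi s^5+\eta(s^2+s^{12})+\zeta(1+s^{12}).$$
The point $g(0,0,1)$ is interior to $C$. For $p:=g(0)$, the cone $T(C,p)$ is defined by the nonnegativity of the coefficients of $1$ and $s^{12}$. The form $y:q\mapsto-q(0)$ is a multiplier, and $C(0)=\{\zeta=0,\ \eta\ge0\}$. For $v\in C(0)\setminus\{0\}$ and $V:=g'(0)v$ we use the inclusions of [6, Proposition 3.1]:
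$$T^2(C,p,V)+T(T(C,p),V)\subset T^2(C,p,V)\subset T(T(C,p),V).$$

If $\eta>0$, then $p+tV\in C$ for small $t>0$. Hence $T^2(C,p,V)=T(T(C,p),V)$, and (1) reads $2\eta^2>0$. If $\eta=0$, the identity $p+tV+t^2\xi^2=(s^5+t\xi)^2$ and Lemma 4(b) give $T^2(C,p,V)=2\xi^2+T(C,p)$, and (1) reads $0>-2\xi^2$.

However, for $\tau>0$ and $s=\tau r$,
$$g(\tau^5,2\tau^8,0)\ge\tau^{10}r^2(r^8+2r^3+2)\ge0,\qquad f(\tau^5,2\tau^8,0)=4\tau^{16}-\tau^{15}.$$
Thus $0$ is not a local minimizer.

## 3. LINEAR IMAGES OF THE CONE $\mathcal S_+$

Let $\mathcal S$ be the space of quadratic forms on a Euclidean space $E$. We identify forms with symmetric operators and use the trace scalar product. The image of $\mathcal S_+$ under a linear map with kernel $L$ can be studied through the cone $\mathcal S_++L$.

**Proposition 5.** *Let $L\subset\mathcal S$ be a polyhedral cone such that $C:=\mathcal S_++L$ is closed. Let $p\in C$ and $-Y\in N(C,p)$. If $B\mapsto BY$ is injective on the linear span of $L$, then $C$ is parabolically regular at $p$ for $-Y$.*

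*Proof.* One has $Y\succeq0$, $\langle Y,p\rangle=0$ and $\langle Y,B\rangle\ge0$ for $B\in L$. Assume (2) with $y=-Y$, and write $p+t_nV_n=M_n+B_n$ with $M_n\succeq0$ and $B_n\in L$. Then
$$\langle Y,M_n\rangle\le-\tfrac12t_n^2(\kappa+o(1)),\qquad\|M_nY\|^2\le\|M_n\|\,\|Y\|\,\langle Y,M_n\rangle.\tag{3}$$
It follows that $\|B_nY\|\le O(1)+O(t_n)(1+\|B_n\|)^{1/2}$. By injectivity, $(B_n)$ is bounded. Along a subsequence, $(B_n)\to B_0$ and $(M_n)\to M_0$, with $M_0Y=0$. Moreover,
$$(B_n-B_0)Y=t_nV_nY-M_nY=O(t_n),$$
so that $B_n-B_0=O(t_n)$. We may therefore assume that $t_n^{-1}(M_n-M_0)$ has a limit $U\in T(\mathcal S_+,M_0)$. Then $V-U\in T(L,B_0)$. Since $L$ is polyhedral, $B_0+t(V-U)\in L$ for small $t>0$.

Let $M_0^\dagger$ be the pseudoinverse of $M_0$. By [12, Proposition 9], the operator $W:=2UM_0^\dagger U$ belongs to $T^2(\mathcal S_+,M_0,U)$. Hence $W\in T^2(C,p,V)$. For $z\in\ker M_0$, evaluating the form $M_n$ at $z-t_nM_0^\dagger Uz$ gives
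$$0\le M_n(z)-\tfrac12t_n^2W(z)+o(t_n^2).$$
Now $Y$ is a sum of operators $zz^*$ with $z\in\ker M_0$. Summing and using (3), we get $\langle -Y,W\rangle\ge\kappa$. □

**Corollary 6.** *The cone $\mathcal S_++L$ is closed and parabolically regular for all nonzero normals, hence has property* (S\*)*, in each of the following cases:*

*(a) $L=\mathbb RB$ or $L=\mathbb R_+B$, with $B$ nonsingular and indefinite;*

*(b) $L$ is a subspace of a given dimension $l$, outside a null subset of the Grassmannian.*

*Proof.* The cone is closed when $\mathcal S_+\cap(-L)=\{0\}$, so (a) follows from Proposition 5.

For (b) we use a dimension count of the kind used for generic nondegeneracy in [1]. Let $\nu:=\dim\mathcal S$ and $0<l<\nu$. The pairs $(B,Y)$ with $BY=0$ form a semialgebraic set of dimension $\nu$, as one sees by fixing the rank of $Y$. For such a pair of nonzero operators, the subspaces with $B\in L\subset Y^\perp$ form a family of dimension $(l-1)(\nu-l-1)$. As $B$ and $Y$ can be rescaled, these exceptional subspaces form a set of dimension at most
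$$\nu-2+(l-1)(\nu-l-1)=l(\nu-l)-1,$$
which is a null set.

Let $L$ be nonexceptional. If $L$ contains a positive definite form, then $\mathcal S_++L=\mathcal S$. Otherwise some nonzero $Y\succeq0$ is orthogonal to $L$. Every $B\in L\cap\mathcal S_+$ then satisfies $BY=0$, hence $B=0$, and Proposition 5 applies. □

## 4. A CHARACTERIZATION OF QUADRICS

For a closed subset $\Omega$ of the projective space $\mathbb P(E)$, let
$$\mathcal P(\Omega):=\{q\in\mathcal S: q\ge0\text{ on }\Omega\}.$$
Forms are evaluated on unit vectors unless a chart is specified. Submanifolds are of class $C^\infty$, without boundary, and of dimension $m\ge1$.

We call a tangent line $\Lambda$ to a submanifold $\Omega_0$ at $z_0$ *curved* if the second fundamental form does not vanish on its direction. Given such a line, choose linear coordinates $(u,s,w,h,k)$ on $E$, where $u,s,h$ are scalars, $w\in\mathbb R^{m-1}$, and $k$ collects the remaining coordinates, if any. We require that $z_0$ be the origin of the chart $u=1$, that the tangent space be $\{h=0,\ k=0\}$, and that $\Lambda=\{w=0,\ h=0,\ k=0\}$.

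Near $z_0$, the manifold $\Omega_0$ is a graph over $(s,w)$. After linear changes of $(h,k)$ and of $s$, the quadratic part of $h$ is $s^2+H(w)$ and that of $k$ has no term in $s^2$. With $\rho:=(s^4+\|w\|^2)^{1/4}$, we then have on $\Omega_0$
$$h=s^2+cs^3+O(\rho^4),\qquad k=O(\rho^3)$$
for some $c\in\mathbb R$. Set $q_0:=s^2-uh+csh$. Taylor's formula gives a quadratic form $R$ on $\mathbb R\times\mathbb R^{m-1}$ such that $q_0=-R(s^2,w)+O(\rho^5)$ on $\Omega_0$. Thus, for every quadratic form $A$ in $(h,w,k)$,
$$q_0+A(h,w,k)=A(s^2,w,0)-R(s^2,w)+O(\rho^5)\quad\text{on }\Omega_0.\tag{4}$$

For $b\in\mathbb R^{m-1}$, let $\Gamma_b$ be the curve $\Omega_0\cap\{w=hb\}$ near $z_0$, parametrized by $s$. By (4),
$$B:=q_0+R(h,w)\quad\text{satisfies}\quad B=O(s^5)\ \text{ on each }\Gamma_b.\tag{5}$$

The obstruction we use is a second zero of a form that is degenerate at $z_0$.

**Lemma 7.** *Let $\Omega$ be a closed set containing $\Omega_0$. Suppose $p=\pm q_0+A(h,w,k)$ belongs to $\mathcal P(\Omega)$, that $z_0$ is an isolated zero of $p$ in $\Omega$, and that $p$ has a zero $z_1\in\Omega$ with $h(z_1)\ne0$. Then property* (S\*) *fails for $\mathcal P(\Omega)$, with $g$ the identity and $f$ of class $C^2$.*

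*Proof.* Let $C:=\mathcal P(\Omega)$. Let $\Pi$ be the projective plane spanned by $\Lambda$ and $z_1$, and let $D$ be the squared distance to the corresponding subspace of $E$. Since $D$ is a form in $(h,w,k)$, we may replace $p$ with $p+D$ and assume $p\ge D$ on $\Omega$.

On $\Pi$, the forms $(u,s,h)$ are coordinates and $\pm p=s^2-uh+csh+c'h^2$ for some $c'$. The zeros of $p$ in $\Omega$ thus lie on a nonsingular conic $\Gamma\subset\Pi$. This conic consists of $z_0$ and the points
$$(u,s,h)=(r^2+cr+c',\,r,\,1),\qquad r\in\mathbb R.$$
The zeros of $p$ in $\Omega\setminus\{z_0\}$ form a compact set, so we can choose $r_2$ smaller than all their parameters. Let $r_1$ be the parameter of $z_1$. Put $\ell_1:=s-r_1h$, and let $\ell_2=u+\alpha s+\beta h$ be the linear form whose value at the point with parameter $r$ is $(r-r_1)(r-r_2)$. Then $V:=\ell_1\ell_2$ is nonnegative at every zero of $p$ in $\Omega$.

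Along $\Gamma_0$ we have $p=O(s^4)$ and $V=s+o(s)$. By Lemma 4(a), both $T^2(C,p,V)$ and $T^2(C,p,-V)$ are empty. Let $y\in N(C,p)$ be the nonzero normal $q\mapsto-q(z_1)$. In view of Lemma 3, it remains to show that $V\in T(C\cap y^\perp,p)$.

Let $D_1$ be the squared distance to the line of $E$ defined by $z_1$, and put $V_\varepsilon:=V+\varepsilon D_1$ for $\varepsilon>0$. It suffices to prove that $p+tV_\varepsilon\in C$ for small $t>0$. Otherwise there are $(t_n)\to0_+$ and $(z'_n)\to z$ in $\Omega$ with
$$p(z'_n)+t_nV_\varepsilon(z'_n)<0.$$
Then $V_\varepsilon(z'_n)<0$, $p(z)=0$ and $V_\varepsilon(z)\le0$, which forces $z=z_1$.

In the chart $h=1$, set $\delta_n:=\|z'_n-z_1\|>0$ and assume that $\delta_n^{-1}(z'_n-z_1)\to e$. Since $V_\varepsilon(z'_n)=O(\delta_n^2)$, we get
$$0\le D(z'_n)\le p(z'_n)=o(\delta_n^2).$$
Hence $e$ is parallel to $\Pi$ and $p'(z_1)e=0$, that is, $e$ is tangent to $\Gamma$. As $r_1>r_2$, we have $\ell_1(e)\ell_2(e)>0$. Thus $V(z'_n)>0$ for large $n$, a contradiction. □

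We now deform a form until it acquires a second zero. A device of this kind is classical in the study of sextactic points of plane curves (see [15]).

**Lemma 8.** *Let $\Omega$ be a closed set that coincides with $\Omega_0$ near $z_0$.*

*(a) For large $\lambda$, the form $q_0+\lambda(h^2+\|w\|^2+\|k\|^2)$ is positive on $\Omega\setminus\{z_0\}$.*

*(b) Suppose (1) is sufficient over $\mathcal P(\Omega)$ whenever $g$ is the identity, $f$ is of class $C^2$ and $f'(a)\ne0$. Then $k=0$ on $\Omega$ near $z_0$, and $B=O(s^6)$ on every $\Gamma_b$.*

*Proof.* Let $\mathcal A$ be the convex set of forms $A(h,w,k)$ such that $A(0,w,k)$ is positive definite in $(w,k)$ and $A(h,w,0)-R(h,w)$ is positive definite in $(h,w)$. Put $p_A:=q_0+A$. When $A$ ranges over a compact subset of $\mathcal A$, relation (4) gives an open neighborhood $O$ of $z_0$ in $\Omega$ such that every $p_A$ is positive on $O\setminus\{z_0\}$.

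(a) The form $A_\lambda:=\lambda(h^2+\|w\|^2+\|k\|^2)$ is in $\mathcal A$ for large $\lambda$. Fix one such value and a corresponding $O$. On the compact set $\Omega\setminus O$, the form $A_1$ vanishes only at points of $\Lambda$, where $q_0=s^2>0$. Increasing $\lambda$ gives the assertion.

(b) Join a form $A_\lambda$ as in (a) to any element of $\mathcal A$ by a segment, and choose $O$ for this segment. The minimum of $p_A$ over $\Omega\setminus O$ is continuous along the segment and initially positive. Suppose it vanishes for some $A$, at a point $z_1$. Then $h(z_1)\ne0$, because on $\{h=0\}$ the form $p_A=s^2+A(0,w,k)$ vanishes only at $z_0$. Lemma 7 then contradicts our assumption. Consequently,
$$q_0+A\ge0\ \text{ on }\Omega\quad\text{for all }A\in\mathcal A.\tag{6}$$

The set $\mathcal A$ is stable under the addition of any real multiple of $hk_j$, where $k_j$ is a component of $k$. By (6), $hk_j=0$ on $\Omega$. Near $z_0$ the set $\{h\neq0\}$ is dense in $\Omega$, since $\partial^2h/\partial s^2\ne0$. Thus $k=0$ near $z_0$.

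Finally, for $\lambda$ large and every $\varepsilon>0$, the form
$$R(h,w)+\lambda\|w-hb\|^2+\|k\|^2+\varepsilon h^2$$
belongs to $\mathcal A$. Letting $\varepsilon\to0$ in (6), we get $B\ge0$ on $\Gamma_b$ near $z_0$. The coefficient of $s^5$ in (5) must therefore vanish. □

A point of nonzero curvature on a plane curve is *sextactic* if the equation of some conic vanishes there to order at least six along the curve. The next lemma belongs to classical projective geometry. We include a proof in the form we need.

**Lemma 9.** *Let $\Omega_0$ be a hypersurface in a projective space $F$. Suppose every point of nonzero curvature on a transversal plane section of $\Omega_0$ is sextactic. Then each point $z\in\Omega_0$ with a curved tangent line has a neighborhood in $\Omega_0$ contained in a quadric of $F$ of rank at least three.*

*Proof.* Consider first a plane arc of nonzero curvature whose points are all sextactic. Let $\psi(s)\in\mathbb R^6$ be the vector of quadratic monomials along it. In affine coordinates adapted to any of its points, the monomials $1,s,s^2,sh,h^2$ vanish to orders $0,\dots,4$. Hence $\psi,\dots,\psi^{(4)}$ are independent, and their annihilator is locally spanned by a smooth covector $\beta(s)$. This covector is the unique conic with contact of order at least five.

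By assumption, $\beta$ also annihilates $\psi^{(5)}$. Differentiating shows that $\beta'$ annihilates $\psi,\dots,\psi^{(4)}$, so $\beta'$ is proportional to $\beta$. The conic is therefore constant, and it contains the arc.

Now take a transversal plane $\Pi$ through a curved tangent line at $z$. Choose a short compact arc of the section, with $z$ in its interior, along which transversality and nonzero curvature persist. It is an arc of a nonsingular conic. Let $z_0\ne z$ be another interior point of the arc. The tangent $\Lambda$ at $z_0$ is curved and does not contain $z$. Let $B$ be the form (5) associated with $(z_0,\Lambda)$.

Each plane $\Pi'\supset\Lambda$ close to $\Pi$ cuts $\Omega_0$ in a nearby arc through $z_0$ with nonzero curvature. This arc lies on a conic. By (5) and uniqueness, that conic is $\Pi'\cap\{B=0\}$. Since $z\notin\Lambda$, these arcs cover a neighborhood of $z$ in $\Omega_0$, so $B$ vanishes on this neighborhood. Its restriction to $\Pi$ has rank three. □

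**Theorem 10.** *For a compact connected $C^\infty$ submanifold $\Omega$ of $\mathbb P(E)$, the following assertions are equivalent:*

*(a) $\Omega$ is a projective subspace, or a nonsingular quadric hypersurface of a projective subspace;*

*(b) $\mathcal P(\Omega)$ is parabolically regular at each point for each nonzero normal;*

*(c) $\mathcal P(\Omega)$ has property* (S\*)*;*

*(d) condition (1) is sufficient over $\mathcal P(\Omega)$ whenever $g$ is the identity, $f$ is of class $C^2$ and $f'(a)\ne0$.*

*Proof.* (a)⇒(b). Restriction of forms to a subspace is surjective, so we may assume that $\Omega$ spans $\mathbb P(E)$. If $\Omega=\mathbb P(E)$, apply Proposition 5 with $L=\{0\}$. Otherwise $\Omega=\{B=0\}$ with $B$ nonsingular and indefinite. For an indefinite $B$, a form $q$ is nonnegative on $\{B=0\}$ exactly when $q+\lambda B\succeq0$ for some real $\lambda$ (see [11, 13]). Hence $\mathcal P(\Omega)=\mathcal S_++\mathbb RB$, and Corollary 6 applies.

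The implication (b)⇒(c) is Lemma 2, and (c)⇒(d) is obvious.

(d)⇒(a). Let $G$ be the open set of points of $\Omega$ having a curved tangent line. If $G$ is empty, then $\Omega$ is totally geodesic, hence a subspace. Suppose $G$ is nonempty. By Lemma 8, near each point of $G$ the manifold $\Omega$ is a hypersurface of the $(m+1)$-dimensional subspace $\{k=0\}$, which it spans. The transversal planes of this subspace containing $\Lambda$ are the planes $\{w=hb,\ k=0\}$. Applied at all points of $G$ and to all curved lines, Lemma 8 thus gives the hypothesis of Lemma 9. Each point of $G$ therefore has a neighborhood in $\Omega$ contained in a quadric of rank at least three in an $(m+1)$-dimensional subspace.

Fix one such quadric $Q=\{B=0\}\subset F$. Let $\Omega'$ be the interior of $\Omega\cap Q$ in $\Omega$, and let $z$ be in the closure of $\Omega'$. The restrictions to $\Omega$ of $B$ and of the linear forms defining $F$ vanish at $z$ with all their derivatives. In an affine chart, a curve of $\Omega$ through $z$ thus has velocity $e$ and acceleration $e'$ parallel to $F$, with
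$$B'(z)e=0,\qquad B''(z)ee+B'(z)e'=0.$$
If $z$ were a singular point of $Q$, or if $z\notin G$, we would have $B'(z)e'=0$. Then $B$ would vanish on the projective tangent space to $\Omega$ at $z$, which is a hyperplane of $F$. This is impossible for a form of rank at least three. So $z$ is a regular point of $Q$, and $z\in G$.

Near $z$, the manifold $\Omega$ is then contained in a quadric $Q_1\subset F_1$ that shares an open piece of $G$ with $Q$. This piece spans both $F$ and $F_1$, and it is Zariski dense in both irreducible quadrics. Hence $Q_1=Q$ and $z\in\Omega'$. By connectedness, $\Omega'=\Omega$.

Thus $\Omega$ is an open and compact subset of the regular part of $Q$. Suppose $Q$ has a singular point $z_*$. A line joining $z_*$ to a point of $\Omega$ consists, apart from $z_*$, of regular points of $Q$. These points all belong to $\Omega$ by connectedness, and so does $z_*$ by compactness, a contradiction. Hence $Q$ is nonsingular. A nonsingular real projective quadric of positive dimension is connected, so $\Omega=Q$. □

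The stronger properties of $\mathcal S_+$ do not extend even to quadrics. Following [12], a *$C^2$-manifold with corners* is a set which, around each of its points, can be carried by a $C^2$ diffeomorphism onto a neighborhood of the vertex in a closed convex cone.

**Corollary 11.** *For $\Omega$ as in Theorem 10, each of the following properties holds if, and only if, $\Omega$ is a projective subspace:*

*(a) $\mathcal P(\Omega)$ is a $C^2$-manifold with corners;*

*(b) its second-order tangent sets are nonempty at all points and in all tangent directions;*

*(c) it has property* (S)*.*

*Proof.* For a subspace, $\mathcal P(\Omega)$ is the product of a semidefinite cone and a linear space. Then (a) is [12, Proposition 4], and (c) follows from Proposition 5 and Lemma 2. In general, (a) implies (b) by [12, Proposition 19].

If $\Omega$ is not a subspace, it has a curved tangent line. Let $p$ be the form of Lemma 8(a), and let $V:=us$. For $\varepsilon>0$, the form $V+\varepsilon\|\cdot\|^2$ is positive at the only zero of $p$, so $V$ is tangent to $\mathcal P(\Omega)$ at $p$. By Lemma 4(a) along $\Gamma_0$, the second-order tangent sets in the directions $\pm V$ are empty. Thus (b) fails, and (c) fails by Lemma 3 with $y=0$. □

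The method also applies to copositivity.

**Theorem 12.** *Let $\dim E\ge3$. Let $K\subset E$ be a pointed closed convex cone with nonempty interior, whose boundary is of class $C^\infty$ away from $0$. The cone of quadratic forms that are nonnegative on $K$ has property* (S\*) *if, and only if, $K$ is linearly isomorphic to the Lorentz cone.*

*Proof.* For the Lorentz cone, $K\cup(-K)=\{B\ge0\}$ with $B$ nonsingular and indefinite. By the S-lemma [13], the cone in question is $\mathcal S_++\mathbb R_+B$, and Corollary 6 applies.

Conversely, assume (S\*). The image $\Omega$ of $K\setminus\{0\}$ in $\mathbb P(E)$ is a convex body in some affine chart, with connected boundary $\Omega_0$. Let $G\subset\Omega_0$ be the open set where the second fundamental form is definite. It is nonempty, since it contains any point of $\Omega$ farthest from the origin of the chart.

Take $z_0\in G$, any tangent line at $z_0$, and the associated coordinates, in which there is no $k$. The hyperplane $\{h=0\}$ meets $\Omega$ only at $z_0$. Near $z_0$, the set $\Omega$ is the region above the graph $\Omega_0$.

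Let $A(h,w)$ be such that $A+R$ is positive definite. The derivative of $-q_0+A$ with respect to $h$ at $z_0$ is $1$. Together with (4), this shows that $-q_0+A$ is positive on a punctured neighborhood of $z_0$ in $\Omega$, locally uniformly in $A$. For $A=\lambda(h^2+\|w\|^2)$ with $\lambda$ large, it is positive on $\Omega\setminus\{z_0\}$. Lemma 7 and the continuity argument leading to (6) show that $-q_0+A\ge0$ on $\Omega$ for all such $A$. Letting $A\to-R$, we get $B\le0$ on $\Omega$. By (5), $B=O(s^6)$ on each $\Gamma_b$.

By Lemma 9, $G$ is locally a quadric. A quadric $Q$ whose second fundamental form is definite at one regular point is nonsingular and of Lorentzian signature, so this form is definite at all its points. By continuity, the set of points near which $\Omega_0$ coincides with $Q$ has its closure in $G$. As in Theorem 10, this set is open and closed. Hence $\Omega_0=Q$, and $K$ is a cone over an ellipsoid. □

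## 5. COUNTEREXAMPLES WITH QUADRATIC DATA

The objective constructed in Lemma 3 is only of class $C^2$. Under a local assumption on $\Omega$, a quadratic objective can be used.

**Definition 13.** A point $z_0$ of an $m$-dimensional submanifold $\Omega$ is *twisted* if there are linear forms $w=(w_1,\dots,w_{m-1})$ and $k$, vanishing at $z_0$, with two properties. The differentials of the $w_i$ on $\Omega$ are independent at $z_0$, and $k$ has a zero of order exactly three at $z_0$ on the curve $\Omega\cap\{w=0\}$.

**Proposition 14.** *Let $\Omega$ be a compact submanifold with a twisted point, and let $f(\xi,\eta,\zeta):=\zeta-\xi^2/2$. There is an affine map $g:\mathbb R^3\to\mathcal S$, whose image meets the interior of $C:=\mathcal P(\Omega)$, such that $0$ is feasible but is not a local minimizer of (P), although some $y\in M(0)$ satisfies*
$$f''(0)vv\ge\sigma(g(0),y,g'(0)v)+\|v\|^2\qquad\forall v\in C(0).\tag{7}$$

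*Proof.* Choose linear forms $u$ and $s$ such that $u(z_0)=1$ and $(s,w)$ are local coordinates on $\Omega$, centered at $z_0$, in the chart $u=1$. After rescaling $k$ and subtracting a combination of the $w_i$, we have on $\Omega$
$$k=s^3+o(\mu),\qquad\mu:=|s|^3+\|w\|.$$
Thus $p:=\|w\|^2+k^2$ is at least a positive multiple of $\mu^2$ near $z_0$, and its other zeros in $\Omega$ form a compact set. Let $D_0$ be the squared distance to the line of $E$ defined by $z_0$. Choose $\lambda$ so that $U:=-us+\lambda D_0$ is positive at these other zeros. Let $J$ be any form that is positive on $\Omega$ with $J(z_0)=1$, and set
$$g(\xi,\eta,\zeta):=p+2\xi uk+\eta U+\zeta J.$$

The point $g(0,0,1)$ is interior to $C$, and $y:q\mapsto-q(z_0)$ is a multiplier. A critical direction has the form $v=(\xi,\eta,0)$. Apply Lemma 4 along $\Omega\cap\{w=0\}$ with $d=3$. The sigma term is $-\infty$ if $\eta\ne0$, and it is at most $-2\xi^2$ if $\eta=0$. Since $f''(0)vv=-\xi^2$, we obtain (7).

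At $x_\tau:=(\tau^3,\tau^5,\tau^6/3)$ one has $f(x_\tau)=-\tau^6/6$. It remains to show that $x_\tau$ is feasible for small $\tau>0$. Otherwise $g(x_\tau)(z_\tau)<0$ along a sequence $\tau\to0_+$, with $z_\tau\to z$ in $\Omega$. Then $p(z)=0$. Since $p+2\tau^3uk\ge-\tau^6u^2$, we also have $U(z)\le0$. Hence $z=z_0$.

In the chart $u=1$, the inequality $g(x_\tau)(z_\tau)<0$ gives $\mu^2=O(\tau^3\mu+\tau^5\mu^{1/3})$ at $z_\tau$, so that $\mu=O(\tau^3)$. We may assume $s(z_\tau)/\tau\to r$. Dividing by $\tau^6$ and dropping $\|w\|^2$, we obtain in the limit
$$r^6+2r^3-r+\tfrac13\le0.$$
This is impossible. For $r\ge0$, one has $2r^3-r\ge-2/(3\sqrt6)>-1/3$. For $-1/\sqrt2\le r\le0$, one has $2r^3-r\ge0$. For $r\le-1/\sqrt2$, one has $r^6+2r^3\ge-1$ and $-r>2/3$. □

**Theorem 15.** *Let $\Omega$ be a compact connected real analytic submanifold of $\mathbb P(E)$. The conclusion of Proposition 14 holds in each of the following cases:*

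*(a) $\Omega$ has codimension at least two in the subspace it spans;*

*(b) $\Omega$ is a hypersurface of that subspace, it is not a quadric, and its second fundamental form is indefinite at some point.*

*Proof.* We may assume that $\Omega$ spans $\mathbb P(E)$. Suppose it has no twisted point. We use the coordinates of section 4 at a curved tangent line.

(a) For $b$ and $s$ small, the curve $\Gamma_b$ has nonzero curvature and is cut out by the forms $w-hb$, whose differentials on $\Omega$ are independent. Let $\gamma$ be its lift to $\{u=1\}$. Then $\gamma'''$ lies everywhere in the span of $\gamma,\gamma',\gamma''$, since otherwise some linear form would vanish to order exactly three. This span is therefore constant, and $k=0$ on $\Gamma_b$. These curves cover an open subset of $\Omega$. By analyticity, $k=0$ on $\Omega$, contrary to the assumption on the codimension.

(b) Take $z_0$ at which the second fundamental form $s^2+H(w)$ is indefinite, and take $b$ with $H(b)<0$. Near $z_0$, the section of $\Omega$ by $\{w\in\mathbb Rb\}$ is a surface containing $\Gamma_b$. It is the graph of a function $\varphi$ of two variables whose Hessian is nonsingular and indefinite.

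Let $e$ be either of the two local fields of null directions of $\varphi''$. Since no point is twisted, $\varphi'''(e,e,e)=0$. Differentiating $\varphi''(e,e)=0$ along $e$ gives $\varphi''(e,D_ee)=0$, so $D_ee$ is parallel to $e$. The integral curves of $e$ are thus segments on which $\varphi$ is affine. The surface is doubly ruled and not planar, hence, by the classical description of such surfaces, it is a piece of a quadric.

It follows that $\Gamma_b$ is an arc of a conic, and $B=0$ on it by (5). This holds for an open set of $b$, so $B=0$ on $\Omega$ by analyticity. As at the end of the proof of Theorem 10, $\Omega$ is then a nonsingular quadric, a contradiction. □

Let $\mathcal P_{n,2d}$ be the cone of nonnegative forms of degree $2d$ in $n$ variables $z_1,\dots,z_n$, and let $\Sigma_{n,2d}$ be the subcone of sums of squares.

**Corollary 16.** *Let $n\ge2$ and $d\ge1$, and let $C$ be a closed convex cone with $\Sigma_{n,2d}\subset C\subset\mathcal P_{n,2d}$. Then $C$ has property* (S\*) *if, and only if, $d=1$ or $(n,d)=(2,2)$. In all other cases there is a counterexample over $C$ with the properties stated in Proposition 14.*

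*Proof.* Let $\Omega$ be the Veronese manifold parametrized by the monomials of degree $d$. Substituting these monomials into quadratic forms is a surjective linear map, under which the inverse image of $\mathcal P_{n,2d}$ is $\mathcal P(\Omega)$. The codimension of $\Omega$ in its span is $\binom{n+d-1}{d}-n$. By Hilbert's theorem [8], $\Sigma_{n,2d}=\mathcal P_{n,2d}$ when $d=1$, when $n=2$, and when $(n,d)=(3,2)$.

If $d=1$ or $(n,d)=(2,2)$, then $\Omega$ is a subspace or a conic, and Theorem 10(b) applies. For $(n_0,d_0)=(2,3)$ or $(3,2)$, the proof of Theorem 15(a) provides a twisted point. By orthogonal invariance, we may place it at $(1,0,\dots,0)$. Take $u=z_1^{d_0}$ and $J=(z_1^2+\dots+z_{n_0}^2)^{d_0}$ in Proposition 14, and let $g_0$ be the resulting map.

In each remaining case, $n\ge n_0$ and $d\ge d_0$ for one of these two pairs. Set
$$g(\xi,\eta,\zeta):=z_1^{2(d-d_0)}g_0(\xi,\eta,0)+\zeta\|z\|^{2d}.$$
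The form $\|z\|^{2d}$ is interior to $\Sigma_{n,2d}$, and $\|z\|^{2d}-z_1^{2(d-d_0)}J$ is a sum of squares of monomials. Hence $g(0,0,1)$ is interior to $C$, and $g(x_\tau)\in\Sigma_{n,2d}\subset C$ for small $\tau>0$. The proof of (7) uses only nonnegativity along a curve in the chart $z_1=1$, so it remains valid. □

Reducing the sigma term by a constant factor does not restore sufficiency for ternary sextics.

**Example.** Let $\theta\in(0,1]$, and choose $\delta>0$ with $4\delta^{3/2}<\theta$. Let $C$ be $\Sigma_{3,6}$ or $\mathcal P_{3,6}$, written in affine variables $(s,r)$, and put
$$f:=\zeta-\theta\xi^2/2,\qquad g:=s^6+r^6+2\xi s^3+\eta(s^2-\delta r^2)+\zeta(1+s^2+r^2)^3.$$
Take the multiplier $y:q\mapsto-q(0,0)$. By Lemma 4 along the two axes, the sigma term in a critical direction $v$ is $-\infty$ if $\eta\ne0$, and it is at most $-2\xi^2$ if $\eta=0$. Thus $f''(0)vv\ge\theta\sigma(g(0),y,g'(0)v)+\theta\|v\|^2$ on $C(0)$.

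However, the polynomials $s^6+2\tau^3s^3+2\tau^4s^2$ and $r^6-2\delta\tau^4r^2+2\delta^{3/2}\tau^6$ are nonnegative, hence sums of squares. The points $(\tau^3,2\tau^4,2\delta^{3/2}\tau^6)$ with $\tau>0$ are therefore feasible, and $f$ is negative at each of them.

**Question.** Theorem 15 leaves aside the hypersurfaces whose second fundamental form is everywhere semidefinite. When they are neither subspaces nor quadrics, Theorem 10 gives a counterexample with a $C^2$ objective. We have not determined which of them admit one with a quadratic objective.

**Conclusion.** Among the cones of quadratic forms that are nonnegative on a compact connected smooth manifold, the structure of a manifold with corners occurs only in the semidefinite case. At points where the objective is not stationary, the sufficient condition of semidefinite programming extends to manifolds defined in a subspace by one nonsingular quadratic equation, and to no others. It also extends, at such points, to almost every linear image of $\mathcal S_+$. The cones of sums of squares, apart from quadratic forms and binary quartics, are among the exceptional images.
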